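# Threshold Bandits: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Threshold Bandit* problem of Abernethy, Amin and Zhu (2016), an arm pays one unit when its sample reaches a threshold announced at the start of the round. Their main theorem says that, with uncensored feedback, the algorithm DKWUCB has regret at most $8\sum_i \log(T)/\Delta_i+O(1)$, where $\Delta_i$ is the smallest positive gap of arm $i$. We prove this from Hoeffding's inequality, one union bound and one integral. The argument needs neither a potential function nor the Dvoretzky-Kiefer-Wolfowitz inequality. It keeps the algorithm and the constant 8, and it removes the additive term. We also give self-contained extensions to adaptively chosen thresholds and to censored feedback with non-increasing thresholds.

## 1 Introduction

The finite-time analysis of the *Upper Confidence Bound* (UCB) algorithm for the *Multi-armed Bandit* problem (Auer et al., 2002) counts the pulls of each inferior arm and multiplies by that arm's gap. This works because every pull of a given arm costs the same. Recent streamlined treatments follow this plan, and exclude gaps that depend on side information (Krishnamurthy, 2025).

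In the *Threshold Bandit* setting the cost of a pull changes with the threshold. Multiplying the number of mistakes by the largest cost now loses the ratio between an arm's largest and smallest gaps. Abernethy, Amin and Zhu (2016, Theorem 2), henceforth AAZ, showed that their algorithm DKWUCB avoids this loss and pays nothing for the number of thresholds. Their proof has three parts:

1. **Uniform convergence.** The Dvoretzky-Kiefer-Wolfowitz (DKW) inequality (Dvoretzky et al., 1956), with the sharp constant of Massart (1990), controls the estimates at all thresholds at once.
2. **A potential function.** Outside one family of failure events, regret is bounded by a potential built on auxiliary counters of suboptimal pulls.
3. **A bound on the potential.** A second family of failure events controls how far these counters can run.

The closest later result we know of concerns contextual bandits with *cross-learning* (Balseiro et al., 2019), a model that includes uncensored Threshold Bandits. For a related algorithm, those authors obtain regret $O(K\log(T)/\Delta^*)$, where $\Delta^*$ is the smallest gap overall. Their work already shows that pointwise deviation bounds suffice when contexts are fixed in advance. It handles the varying costs by splitting the regret in two, sorting the contexts by gap and bounding a linear program. Sorting by gap also appears in combinatorial bandits (Kveton et al., 2015). The alternative that we use, charging each pull its confidence width until the count passes a cutoff, underlies the potential of AAZ and is explicit in Wang and Chen (2017).

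Our ingredients are therefore standard, and our contribution is to show how few are needed. The proof rests on one observation. On all but a few rounds, a suboptimal pull of arm $i$, made when that arm has $n\ge1$ samples, has a cost $r$ satisfying

$$\Delta_i\ \le\ r\ \le\ 2\sqrt{\log(T)/n}.$$

This bounds both the cost of the pull and the values of $n$ at which it can happen. Since each $n$ occurs at most once, it only remains to add up.

Sections 2–4 contain the whole proof. Section 5 gives two extensions, on which the main theorem does not depend.

## 2 Two Facts About UCB

Fix a horizon $T\ge3$.[^1] With the choice $\delta=T^{-2}/2$ made by AAZ, the bonus of an arm with $n$ samples is

$$\varsigma(n):=\sqrt{\frac{\log(2/\delta)}{2n}}=\sqrt{\frac{\log(2T)}{n}}\quad(n\ge1),\qquad \varsigma(0):=1.$$

Our only outside tool is the inequality of Hoeffding (1963). The average of $n$ independent $[0,1]$-valued variables exceeds its expectation by $\varepsilon>0$ or more with probability at most $e^{-2n\varepsilon^2}$, and the same holds for downward deviations.

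The first fact locates the UCB index.

**Lemma 1.** *Let $\hat\mu$ be the average of $n\ge1$ independent $[0,1]$-valued variables of mean $\mu$. Put $U=\hat\mu+\varsigma(n)$ and $L=\log T$. Then*

$$\Pr(U<\mu)\le\frac1{4T^2},\qquad \Pr\left(U>\mu+2\sqrt{L/n}\right)\le\frac4{T^2}.$$

*Proof.* For the first bound, apply Hoeffding's inequality with $\varepsilon=\varsigma(n)$. Concavity of the square root gives $2\sqrt L\ge\sqrt{\log(2T)}+\sqrt{\log(T/2)}$, so the second event forces $\hat\mu-\mu>\sqrt{\log(T/2)/n}$. Apply Hoeffding's inequality again. $\square$

The second fact adds up the costs.

**Lemma 2.** *Let $L>0$ and $0<\Delta\le1$. Suppose that $r_n\in\{0\}\cup[\Delta,1]$ and $nr_n^2\le4L$ for all $n\ge0$. Then*

$$\sum_{n\ge0}r_n\le\frac{8L}{\Delta}-4L+1.$$

*Proof.* The terms with $n>4L/\Delta^2$ vanish, and $r_0\le 1$. The function $\min\{1,2\sqrt{L/x}\}$ is non-increasing, so

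$$\sum_{n\ge0}r_n\le1+\int_0^{4L/\Delta^2}\min\left\{1,2\sqrt{L/x}\right\}dx=1+4L+\left(\frac{8L}\Delta-8L\right).\qquad\square$$

## 3 The Threshold Bandit Model

There are $K$ arms and an arbitrary fixed sequence of thresholds $c^1,\dots,c^T$ in $M=\{1,\dots,m\}$.[^2] Successive pulls of arm $i$ return i.i.d. samples $X_{i,1},X_{i,2},\dots$ with unknown survival function $F_i(j)=\Pr(X_{i,1}\ge j)$. As usual, we regard all samples as drawn before play begins.

On round $t$ the learner sees $c^t$, pulls an arm $I^t$, and earns one unit if the sample is at least $c^t$. Under *uncensored* feedback the sample is then revealed. Under *censored* feedback it is revealed only if it is below $c^t$.

Fix a best arm $i^*(j)\in\arg\max_iF_i(j)$ for each $j$, and let $\Delta_i(j)=F_{i^*(j)}(j)-F_i(j)$. The regret against the best policy is

$$\mathrm{Regret}_T=\sum_{t=1}^T\Delta_{I^t}(c^t).$$

Let $A$ be the set of arms that are suboptimal for at least one threshold. For $i\in A$ define[^3]

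$$\Delta_i:=\min\{\Delta_i(j):j\in M,\ \Delta_i(j)>0\}.$$

We assume $A\neq\emptyset$, since otherwise the regret is zero.

## 4 DKWUCB Without the DKW Inequality

Suppose that feedback is uncensored. Let $N_i^t$ be the number of pulls of arm $i$ before round $t$, and set

$$\hat F_{i,n}(j)=\frac1n\sum_{k=1}^n\mathbb I[X_{i,k}\ge j],\qquad U_{i,n}(j)=\hat F_{i,n}(j)+\varsigma(n).$$

The empty average $\hat F_{i,0}(j)$ may be given any value in $[0,1]$, so that $U_{i,0}(j)\ge1$. The algorithm of AAZ, with ties broken arbitrarily, is

$$\textbf{DKWUCB:}\qquad I^t\in\arg\max_i\ U_{i,N_i^t}(c^t).$$

**Theorem 1.** *For every $T\ge3$ and every threshold sequence,*

$$\mathbb E[\mathrm{Regret}_T(\mathrm{DKWUCB})]\le8\sum_{i\in A}\frac{\log T}{\Delta_i}.$$

*Proof.* Let $L=\log T$. Call round $t$ *bad* if, for some $1\le n<t$,

$$U_{i^*(c^t),n}(c^t)<F_{i^*(c^t)}(c^t)\qquad\text{or}\qquad U_{i,n}(c^t)>F_i(c^t)+2\sqrt{L/n}\ \text{ for some }i\in A.\tag{1}$$

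Otherwise call it *good*. Each event in (1) concerns a fixed arm, threshold and sample size, so Lemma 1 applies. There are fewer than $T^2/2$ pairs $(n,t)$. Hence the expected number of bad rounds is at most $\frac18+2|A|$, and each of them costs at most 1.

Now fix $i\in A$. For each $n\ge0$, at most one round has $I^t=i$ and $N_i^t=n$. Let $r_n$ be its regret if that round exists and is good, and let $r_n=0$ otherwise. Then $r_n\in\{0\}\cup[\Delta_i,1]$. On such a good round with $n\ge1$, writing $a=i^*(c^t)$, we have

$$F_a(c^t)\ \le\ U_{a,N_a^t}(c^t)\ \le\ U_{i,n}(c^t)\ \le\ F_i(c^t)+2\sqrt{L/n}.$$

The middle inequality is the selection rule. The outer two hold because the round is good, the first being automatic if $N_a^t=0$. Thus $nr_n^2\le4L$ for all $n\ge 0$, and Lemma 2 bounds the cost of arm $i$ on good rounds. Arms outside $A$ cost nothing, so

$$\mathbb E[\mathrm{Regret}_T]\le\sum_{i\in A}\left(\frac{8L}{\Delta_i}-4L+1\right)+\frac18+2|A|\le\sum_{i\in A}\frac{8L}{\Delta_i},\tag{2}$$

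where the last step uses $L\ge1$ and $|A|\ge 1$. $\square$

It is worth seeing why each part of the original argument has gone. Uniform convergence is unnecessary because round $t$ consults only the threshold $c^t$, and a failure there is charged to that round alone. The auxiliary counters and the potential are unnecessary because an optimal pull is simply a zero term in Lemma 2. The second failure analysis is unnecessary because $r_n\ge\Delta_i$ and $nr_n^2\le4L$ already force $n\le4L/\Delta_i^2$.

The bound also improves slightly. The calculation of AAZ yields $8\log(2T)/\Delta_i$ per arm, so their $O(1)$ includes $8\log2\sum_i1/\Delta_i$. The unequal margins in Lemma 1 remove this term.

Finally, the proof used only that $\hat F_{i,n}(j)$ is an average of i.i.d. $[0,1]$-valued variables. With $m=1$ and bounded rewards in place of indicators, it therefore proves the classical UCB bound of AAZ (their Theorem 1) as well.

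## 5 Adaptive Thresholds and Censored Feedback

### 5.1 Adaptive Setting

Suppose now that an adversary chooses $c^t$ after seeing the first $t-1$ rounds. The treatment of good rounds holds on every sample path, so only the count of bad rounds needs attention. A further union bound over $j\in M$ gives Theorem 1 with an additive $O(mK)$, which does not depend on $T$.

Uniform convergence is useful only for removing this term. The form we need is the one-sided DKW inequality with sharp constant (Massart, 1990; Reeve, 2024).

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be i.i.d., and let $B_1\supseteq\dots\supseteq B_m$ be measurable sets. Put $p_j=\Pr(Y_1\in B_j)$ and $\hat p_j=\frac1n\sum_k\mathbb I[Y_k\in B_j]$. For every $\varepsilon>0$,*

$$\Pr\left(\hat p_j\ge p_j+\varepsilon\text{ for some }j\right)\le e^{-2n\varepsilon^2}.$$

The appendix gives a short, complete proof. It uses the martingale of Reeve (2024), with an explicit choice of parameter in place of his saddle-point construction. Le Boudec (2026) has also given an elementary proof of the DKW inequality with Massart's constant, and we claim no priority for ours.

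**Theorem 2.** *The bound of Theorem 1 holds unchanged for adaptively chosen thresholds.*

*Proof.* Apply Lemma 3 to the sets $[j,\infty)$, and to their complements in reverse order. Used in place of Hoeffding's inequality in the proof of Lemma 1, it gives, for fixed $i$ and $n\ge1$,

$$\Pr\big(\exists j:U_{i,n}(j)<F_i(j)\big)\le\frac1{4T^2},\qquad\Pr\left(\exists j:U_{i,n}(j)>F_i(j)+2\sqrt{L/n}\right)\le\frac4{T^2}.$$

If some arm lies outside $A$, take it as $i^*(j)$ for all $j$. Otherwise $|A|=K$. In both cases $i^*$ takes at most $|A|$ values, so the expected number of bad rounds is at most $|A|/8+2|A|$. Since $4L\ge4$, inequality (2) remains true with $|A|/8$ in place of $1/8$. $\square$

### 5.2 Optimistic Setting

Now let feedback be censored, and let $c^1\ge\dots\ge c^T$ be fixed. For this case AAZ use the algorithm OPTIM, which is DKWUCB with $\varsigma(n)$ doubled for $n\ge1$. The following contains their Theorem 4.

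**Theorem 3.** *With censored feedback and non-increasing thresholds, DKWUCB can be implemented and satisfies the bound of Theorem 1. OPTIM satisfies the same bound with $32$ in place of $8$.*

*Proof.* A sample drawn on a round $\tau<t$ was either revealed or is known to be at least $c^\tau\ge c^t$. The learner can therefore compute $\hat F_{i,N_i^t}(c^t)$, and both algorithms act exactly as they would without censoring. This proves the first claim.

For OPTIM, Lemma 1 holds with the doubled bonus and $L=4\log T$, because the deviations that its two events require are both doubled. The proof of Theorem 1 then applies with this value of $L$. $\square$

We have not treated the cyclic threshold order, for which AAZ analyze a separate elimination algorithm, KMUCB. There a pull at a low threshold need not supply a sample for a higher one. The same sample size can then be charged repeatedly, and Lemma 2 does not apply directly.

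[^1]: For $T\le2$ the regret is at most 2, so the statement of AAZ is trivial. Logarithms are natural.

[^2]: Random thresholds that are independent of the samples are covered by conditioning. Section 5.1 covers thresholds that depend on past play.

[^3]: AAZ assume that best arms are unique, and print the denominator as $\min_{j\in M}\Delta_i(j)$. This vanishes for an arm that is best at some threshold. Taking the minimum over positive gaps gives the finite form of their bound, which implies the printed one. We do not need uniqueness.

## A Omitted Proof

*Proof of Lemma 3.* Discard the sets with $p_j=0$, which almost surely contain no sample. For $\lambda>0$ put

$$W_j=\prod_{k=1}^n\left(1+\frac{\lambda\,\mathbb I[Y_k\in B_j]}{p_j}\right)=\left(1+\frac\lambda{p_j}\right)^{n\hat p_j}.$$

Given which samples lie in each of $B_1,\dots,B_j$, those in $B_j$ belong to $B_{j+1}$ independently with probability $p_{j+1}/p_j$. Hence $(W_j)$ is a nonnegative martingale of mean $(1+\lambda)^n$. Doob's maximal inequality gives $\Pr(\max_jW_j\ge w)\le(1+\lambda)^n/w$ for $w>0$. It therefore suffices to find one $\lambda>0$ such that

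$$(p+\varepsilon)\log(1+\lambda/p)\ \ge\ \log(1+\lambda)+2\varepsilon^2\qquad\text{for all }p>0,\tag{3}$$

since then $\hat p_j\ge p_j+\varepsilon$ implies $W_j\ge(1+\lambda)^ne^{2n\varepsilon^2}$.

Substitute $\theta=\log(1+\lambda/p)>0$. The left side of (3) becomes

$$h(\theta)=\lambda\varphi(\theta)+\varepsilon\theta,\qquad\text{where }\varphi(\theta)=\frac{\theta}{e^\theta-1}.$$

For $\theta>0$ and $x=\theta/2$ we have

$$\varphi'(\theta)=\frac{(1-\theta)e^\theta-1}{(e^\theta-1)^2}<0,\qquad\varphi''(\theta)=\frac{x\coth x-1}{2\sinh^2x}>0,$$

because $1-\theta<e^{-\theta}$ and $\tanh x<x$. Choose $\lambda=-\varepsilon/\varphi'(4\varepsilon)>0$. Then $h$ is convex and $h'(4\varepsilon)=0$. With $q=\lambda/(e^{4\varepsilon}-1)$, it follows that

$$h(\theta)\ge h(4\varepsilon)=4\varepsilon q+4\varepsilon^2\qquad\text{for all }\theta>0.$$

We finish with the usual computation behind Hoeffding's lemma. On $s\ge0$, the function $\psi(s)=\log(1+q(e^s-1))$ satisfies $\psi(0)=0$, $\psi'(0)=q$ and $\psi''=\psi'(1-\psi')\le1/4$. Therefore

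$$\log(1+\lambda)=\psi(4\varepsilon)\le4\varepsilon q+2\varepsilon^2.$$

The last two displays give (3). $\square$
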